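\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{An elementary analysis of gradient coding with partial stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient coding protects distributed learning against slow workers by
replicating chunks of the dataset. Ramamoorthy, Meng and Girimaji gave a
protocol that uses the partial work of slow workers and shortens every message
by a factor $\ell$. They showed that it is exact and numerically stable once
every chunk has been processed $\ell$ times, and that its expected squared
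error is $\sum_i \max(0,\ell-\Delta_i)$ when chunk $i$ has been processed
$\Delta_i$ times. Their proof relies on the distribution of the singular
vectors of a Gaussian matrix and on a theorem about its condition number. In
this note, we give a short proof that needs neither. An explicit right inverse
yields both exactness and stability. The error is the trace of a projection,
so the formula holds with probability one and not only in expectation. We also
prove their optimal chunk ordering result without Hall's theorem or maximum
flows.
\end{abstract}

\section{Introduction}
Training a model on a large dataset requires many evaluations of the gradient
of a loss function. The dataset is split into chunks $\calD_1,\dots,\calD_N$,
which are handed to workers $W_1,\dots,W_m$. Each chunk contributes a vector
$g_{\calD_i}\in\mathbb{R}^d$, and in every iteration a parameter server (PS)
needs the sum $\sum_i g_{\calD_i}$. If no chunk is replicated, one slow worker
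delays the whole iteration.

\noindent{\bf Background:} In gradient coding (GC) \cite{tandon}, each chunk
is stored at several workers, and each worker returns a linear combination of
the gradients it has computed. The placement is recorded in an $N\times m$
assignment matrix $A$, whose entry $A_{i,j}$ is non-zero exactly when $W_j$
stores $\calD_i$. Exact GC asks for the sum itself, while approximate GC
\cite{raviv} tolerates an error. Replication can also be used to reduce the
message length from $d$ to $d/\ell$ \cite{ye,jahani}.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(0,x)$. The standard basis vectors
are $e_k$, and logarithms are natural. The pseudo-inverse $X^\dagger$ of a
matrix $X$ maps $y$ to the unique shortest minimizer $b$ of $\|Xb-y\|_2$.
Thus $XX^\dagger$ is the orthogonal projection onto the column space of $X$.
A matrix of full rank has condition number
$\kappa_2(X)=\|X\|_2\|X^\dagger\|_2$.

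\noindent{\bf Related Work:} The protocol and the guarantees studied here are
due to Ramamoorthy, Meng and Girimaji \cite{rmg}, and theirs is the only proof
that we know. It takes stability from Chen and Dongarra \cite{chen}, who work
with the eigenvalue density of Wishart matrices. It finds the error from a
singular value decomposition (SVD) and the uniform distribution of Gaussian
singular vectors. The later work of Munim and Ramamoorthy \cite{munim} uses a
similar error measure, but for encoders that are fixed in advance.

Our tools are classical. Testing one row of a random matrix against a normal
vector to the other rows is the standard distance argument for invertibility
\cite{sst,rv,vershynin}. Computing a residual as the trace of a projection is
the usual count of degrees of freedom in regression \cite{hat}. The ordering
result is a form of K\"onig's edge-coloring theorem \cite{konig}. For it we
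follow Fournier's method of increasing the number of distinct colors at the
vertices, as presented in \cite[Sec.~6.1]{bondy}. In place of the Euler tour
used there, we two-color a union of two matchings, a step familiar from
routing in permutation networks \cite{waksman}.

\noindent{\bf Motivation:} The error formula of \cite{rmg} is an integer that
counts missing copies of chunks, which suggests that it is a dimension. Also,
the workers choose solutions of minimum norm, so any one explicit solution
bounds the size of their coefficients. These two observations remove the need
to know any spectral distribution.

\noindent{\bf Main Contributions:} The results of \cite{rmg} are stated in
running text. The main one is the guarantee for the protocol
\cite[Sec.~II-A]{rmg}, which we collect in Theorem~\ref{thm:main}. We prove it
for the same protocol, the same Gaussian matrix and all parameter values. Only
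two distributional properties of the Gaussian law are needed: a standard
normal vector has an $N(0,1)$ component in every direction, and the $N(0,1)$
density is below $1/2$. The proof also strengthens the error formula to an
identity that holds almost surely for all states of the cluster at once.

The other result of \cite{rmg} is the optimal ordering of chunks within the
workers. We prove it as Theorem~\ref{thm:order}, using only the fact that a
graph without odd cycles is two-colorable. The resulting algorithm takes time
$O(m^2\delta)$, where $\delta$ is the number of chunks per worker. The bound
in \cite{rmg} is $O(m^2\delta^2)$.

\section{Gradient Coding with partial stragglers}
We first recall the protocol of \cite{rmg}. All parties know the assignment,
the order in which each worker treats its chunks, and an $\ell\times m$ matrix
$\bfR$ of independent $N(0,1)$ entries. At a time of its choice, the PS
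announces the state $\psi$, which lists how many chunks each worker has
finished. The state determines
\[
S_i=\{j: W_j \text{ has processed } \calD_i\},\qquad \Delta_i=|S_i|.
\]
Let $X_i$ be the $\ell\times\Delta_i$ submatrix of $\bfR$ with columns $S_i$.

Cut $g_{\calD_i}$ into $\ell$ pieces of length $d/\ell$, and let $G_i$ be the
matrix that has these pieces as its rows. The PS wants $G=\sum_i G_i$. Chunk
$\calD_i$ receives an $m\times\ell$ encoding matrix $\bfB^{(i)}$ whose rows
outside $S_i$ are zero. The remaining entries form the minimum-norm
least-squares solution of $\bfR\bfB^{(i)}=I_\ell$. Distinct columns share no
unknowns, so, as in \cite{rmg}, they are found one at a time
(Algorithm~\ref{alg:encode}).

\begin{algorithm}[t]
\caption{Encoding at worker $W_j$ (Algorithm 1 of \cite{rmg}, by columns)}
\label{alg:encode}
\begin{algorithmic}[1]
\REQUIRE The matrix $\bfR$ and the state $\psi$.
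\ENSURE Row $j$ of $\bfB^{(i)}$ for every $i$ with $j\in S_i$.
\FOR{each $i$ with $j\in S_i$ and each $k\in[\ell]$}
\STATE Find the shortest vector $b$ that minimizes $\|X_ib-e_k\|_2$.
\STATE Place $b$ in rows $S_i$ of column $k$ of $\bfB^{(i)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Worker $W_j$ sends row $j$ of $\sum_i\bfB^{(i)}G_i$, which involves only
chunks that it has processed. The PS multiplies the matrix of messages by
$\bfR$ and obtains an estimate $\hat G$ with
\begin{equation}\label{eq:decode}
G-\hat G=\sum_{i=1}^N P_iG_i,\qquad\text{where } P_i=I_\ell-\bfR\bfB^{(i)}.
\end{equation}
The squared error analyzed in \cite{rmg} is the total least-squares residual
$\Err=\sum_i\|P_i\|_F^2$.

\begin{theorem}\label{thm:main}
All workers in $S_i$ compute the same matrix $\bfB^{(i)}$, and the following
hold.
\begin{enumerate}
\item[(a)] With probability one, for every state $\psi$,
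\[
\Err=\sum_{i=1}^N(\ell-\Delta_i)_+ .
\]
In particular, $\hat G=G$ whenever $\Delta_i\ge\ell$ for all $i$.
\item[(b)] For a fixed state and all $i\in[N]$ and $k\in[\ell]$, we have
$\mathbb{E}\|P_ie_k\|_2^2=(\ell-\Delta_i)_+/\ell$.
\item[(c)] For a fixed state, each $i$ with $\Delta_i\ge\ell$, and all $t>0$,
\[
\mathbb{P}\big(\kappa_2(X_i)>t^3\Delta_i^{5/2}\big)\le \frac{2}{t^2}
\qquad\text{and}\qquad
\mathbb{E}\log\kappa_2(X_i)\le\frac52\log\Delta_i+3 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is equation (6) of \cite{rmg}, and part (c) is the $O(\log\Delta)$
stability bound of that paper with explicit constants. The formula in (a) is
obtained there in expectation.
\end{remark}

\subsection{Analysis of Algorithm \ref{alg:encode}}
Step 2 returns $X_i^\dagger e_k$, whichever worker performs it. Hence the
workers agree, and
\begin{equation}\label{eq:proj}
P_i=I_\ell-X_iX_i^\dagger
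\end{equation}
is the orthogonal projection onto the orthogonal complement of the column
space of $X_i$. (If $\Delta_i=0$, then $P_i=I_\ell$.)

{\bf Exact GC analysis:} A single right inverse shows that the equations are
both solvable and well-conditioned.

\begin{claim}\label{claim:inverse}
Let $X$ be a $p\times q$ matrix of independent $N(0,1)$ entries, with
$1\le p\le q$. Then $X$ has rank $p$ almost surely, and
$\mathbb{P}(\kappa_2(X)>t^3p^2\sqrt q)\le 2/t^2$ for all $t>0$.
\end{claim}
\begin{proof}
For each $k\in[p]$, the rows other than row $k$ span a proper subspace of
$\mathbb{R}^q$. Choose a unit vector $v_k$ orthogonal to them, as a function
of those rows alone (by Gram--Schmidt, say). Then
\[
Xv_k=\xi_ke_k ,
\]
where $\xi_k$ is the inner product of row $k$ with $v_k$. Since $v_k$ is
independent of row $k$, the variable $\xi_k$ is $N(0,1)$. Almost surely no
$\xi_k$ vanishes, and then
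\[
Y=[\,v_1/\xi_1~|~\cdots~|~v_p/\xi_p\,]\quad\text{satisfies}\quad XY=I_p .
\]
So $X$ has rank $p$. As $X^\dagger e_k$ is the shortest solution of $Xb=e_k$,
we have $\|X^\dagger\|_F\le\|Y\|_F$, and therefore
\[
\kappa_2(X)\le\|X\|_F\|Y\|_F\le\frac{\sqrt p\,\|X\|_F}{\min_k|\xi_k|}.
\]
Since $\mathbb{E}\|X\|_F^2=pq$, the event $\|X\|_F>t\sqrt{pq}$ has probability
at most $1/t^2$ by Markov's inequality. Since $\mathbb{P}(|\xi_k|<s)\le s$,
the event $\min_k|\xi_k|<1/(pt^2)$ has probability at most $1/t^2$ by the
union bound. Outside these two events, $\kappa_2(X)\le t^3p^2\sqrt q$.
\end{proof}

Taking $p=\ell$ and $q=\Delta_i\ge\ell$ gives the tail bound in (c). Setting
$t=e^{u/3}$ and integrating it gives
\[
\mathbb{E}\log\frac{\kappa_2(X_i)}{\Delta_i^{5/2}}
\le\int_0^\infty 2e^{-2u/3}\,du=3,
\]
which completes (c). Now apply Claim~\ref{claim:inverse} to each of the
finitely many non-empty column submatrices of $\bfR$, transposing those with
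fewer than $\ell$ columns. With probability one,
\begin{equation}\label{eq:rank}
\rank X_i=\min(\ell,\Delta_i)\qquad\text{for every state and every } i.
\end{equation}
If all $\Delta_i\ge\ell$, then all $P_i$ vanish, and \eqref{eq:decode} gives
$\hat G=G$.

{\bf Approximate GC analysis:} An orthogonal projection $P$ satisfies
$P^TP=P$, and its trace equals its rank. By \eqref{eq:proj} and
\eqref{eq:rank},
\begin{equation}\label{eq:trace}
\|P_i\|_F^2=\tr P_i=\ell-\rank X_i=(\ell-\Delta_i)_+ .
\end{equation}
Summing over $i$ proves (a). For (b), note that $\|P_ie_k\|_2^2$ is the $k$-th
diagonal entry of $P_i$. Permuting the rows of $X_i$ preserves its
distribution and permutes these $\ell$ entries in the same way. They therefore
have equal means, and their sum is given by \eqref{eq:trace}. This completes
the proof of Theorem~\ref{thm:main}. \hfill$\square$

{\bf Complexity analysis:} A worker needs one pseudo-inverse for each chunk
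that it has processed. By \eqref{eq:rank}, this is $X_i^T(X_iX_i^T)^{-1}$ if
$\Delta_i\ge\ell$ and $(X_i^TX_i)^{-1}X_i^T$ otherwise. Either way,
$O(\Delta_i^2\ell)$ arithmetic operations give all $\ell$ columns.

\subsection{Illustrative Example}
In the approximate example of \cite[Sec.~II-B]{rmg}, we have $\ell=2$ and
$(\Delta_1,\dots,\Delta_5)=(3,3,2,2,1)$. Only $P_5$ is non-zero. Writing
$X_5=[x~~y]^T$, we find
\[
P_5=\frac{1}{x^2+y^2}\begin{bmatrix}y^2&-xy\\-xy&x^2\end{bmatrix}.
\]
The two columns have squared norms $y^2/(x^2+y^2)$ and $x^2/(x^2+y^2)$. Each
is random with mean $1/2$, but their sum is always $1$. Adding the columns
before taking expectations is what removes the singular vectors from the
argument.

\section{Chunk Ordering Algorithm}
As in \cite[Sec.~III]{rmg}, let $N=m$, let every worker store $\delta$ chunks,
and let every chunk be stored at $\delta$ workers. We call such an assignment
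$\delta$-regular. An ordering $O$ gives the copy of $\calD_i$ at $W_j$ a
position $O_{i,j}\in[\delta]$, with each position used once in each worker.
Workers proceed in increasing order of position. Let $Q_i(O)$ be the largest
number of copies that the cluster can finish without finishing a copy of
$\calD_i$. The aim is to minimize $Q_{\max}(O)=\max_iQ_i(O)$.

To avoid $\calD_i$, a worker that holds it in position $a$ must leave
$\delta+1-a$ copies unfinished, while the other workers can finish everything.
Thus
\[
Q_i(O)=m\delta-\sum_{j:\,A_{i,j}\ne0}(\delta+1-O_{i,j}).
\]
Each worker contributes $1+\dots+\delta$ in total to these $m$ sums. So for
every ordering, the average of the $Q_i(O)$ is
\[
Q^*=m\delta-\frac{\delta(\delta+1)}{2},
\]
and $Q_{\max}(O)\ge Q^*$. Call $O$ \emph{balanced} if every chunk occupies all
$\delta$ positions. In that case every $Q_i(O)$ equals $Q^*$. (In \cite{rmg},
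the optimum is written as $\delta(\delta+1)/2$, after the constant
$(m-\delta-1)\delta$ has been dropped.)

\begin{theorem}\label{thm:order}
For every $\delta$-regular assignment, Algorithm~\ref{alg:order} finds a
balanced ordering in time $O(m^2\delta)$. Hence $\min_OQ_{\max}(O)=Q^*$.
\end{theorem}

\begin{algorithm}[t]
\caption{Order-By-Exchanges}
\label{alg:order}
\begin{algorithmic}[1]
\REQUIRE A $\delta$-regular assignment with an arbitrary ordering.
\ENSURE A balanced ordering.
\FOR{$i=1,\dots,m$}
\WHILE{$\calD_i$ does not occupy some position $b$}
\STATE Pick a position $a$ that $\calD_i$ occupies at least twice.
\STATE Apply Claim~\ref{claim:exchange} to $a$ and $b$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:exchange}
Fix an ordering and two positions $a\ne b$. In time $O(m)$, we can exchange
these positions within some of the workers so that every chunk with at least
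two copies in positions $\{a,b\}$ occupies both $a$ and $b$.
\end{claim}
\begin{proof}
Take the $2m$ copies in positions $a$ and $b$ as vertices. Join the two copies
in each worker by a red edge. For each chunk with at least two copies among
the vertices, join two of them by a blue edge. Every vertex meets at most one
edge of each color, so every cycle alternates in color and has even length.
A graph search therefore labels the vertices with $a$ and $b$, in time $O(m)$,
so that adjacent vertices get different labels. Use the labels as the new
positions. The red edges ensure that the result is an ordering, and the blue
edges give the stated property.
\end{proof}

{\bf Algorithm \ref{alg:order} Analysis:} The position $a$ exists because
$\calD_i$ has $\delta$ copies and misses one of the $\delta$ positions. A
chunk with $c$ copies in positions $\{a,b\}$ occupies at most $\min(c,2)$ of
these two positions before the exchange, and exactly $\min(c,2)$ afterwards.
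Its other copies do not move. So the number of positions that a chunk occupies
never decreases, and for $\calD_i$ it increases by one. The ordering is thus
balanced after at most $m(\delta-1)$ applications of
Claim~\ref{claim:exchange}. Each costs $O(m)$, including the $O(\delta)$ steps
needed to find $a$ and $b$. This proves Theorem~\ref{thm:order}.
\hfill$\square$

\begin{remark}
In a balanced ordering, the copies in position $1$ match the chunks perfectly
to the workers. Removing any perfect matching leaves a $(\delta-1)$-regular
assignment. This recovers Claim 1 of \cite{rmg}. It follows that Algorithm 2
of that paper, which removes one perfect matching for each position, also ends
with a balanced and hence optimal ordering.
\end{remark}

\section{Comparisons}
The table lists what each conclusion rests on in the two proofs.

\begin{center}
\begin{tabular}{p{0.17\textwidth}p{0.37\textwidth}p{0.34\textwidth}}
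\toprule
Conclusion & Proof in \cite{rmg} & Proof in this note\\
\midrule
Exact recovery & Full rank of Gaussian matrices, quoted
 & The right inverse $Y$\\
Stability & The theorem of \cite{chen}, based on Wishart eigenvalue densities
 & The norm of the same $Y$\\
Error formula & SVD and the law of the singular vectors; holds in expectation
 & The identity \eqref{eq:trace}; holds almost surely\\
Optimal ordering & Hall's theorem and $\delta$ maximum flows; time
 $O(m^2\delta^2)$
 & Two-coloring paths and even cycles; time $O(m^2\delta)$\\
\bottomrule
\end{tabular}
\end{center}

The new proof also shows where randomness matters. Part (a) of
Theorem~\ref{thm:main} uses only \eqref{eq:rank}. It therefore holds for every
matrix $\bfR$, random or not, in which each set of at most $\ell$ columns is
linearly independent.

\section{Limitations of this work}
Theorem~\ref{thm:main}(c) gives the $O(\log\Delta)$ bound asserted in
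\cite{rmg}, but not the sharper constants and tails available in \cite{chen}.
As in \cite{rmg}, parts (b) and (c) concern a state chosen independently of
$\bfR$, and the ordering result concerns regular assignments and the metric
for $\ell=1$. The proof of Theorem~\ref{thm:order} adapts a classical proof of
K\"onig's theorem and is not claimed as a new result in graph theory. The
speed-ups reported in \cite{rmg} come from simulations, which we have not
repeated.

\section{Conclusions}
The guarantees for the protocol of Ramamoorthy, Meng and Girimaji follow from
one explicit right inverse and the trace of a projection. The squared error is
almost surely equal to the number of missing copies, so the PS knows it
exactly when it decides to stop. An optimal chunk ordering can be reached from
any initial ordering by exchanging two positions at a time.

\begin{thebibliography}{99}

\bibitem{tandon}
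R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding:
Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017,
pp. 3368--3376.

\bibitem{raviv}
N.~Raviv, R.~Tandon, A.~Dimakis, and I.~Tamo, ``Gradient coding from cyclic
MDS codes and expander graphs,'' in \emph{Proc. ICML}, 2018.

\bibitem{ye}
M.~Ye and E.~Abbe, ``Communication-computation efficient gradient coding,''
in \emph{Proc. ICML}, 2018, pp. 5610--5619.

\bibitem{jahani}
T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal communication-computation
trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf.
Theory}, vol.~2, no.~3, pp. 1002--1011, 2021.

\bibitem{rmg}
A.~Ramamoorthy, R.~Meng, and V.~S. Girimaji, ``Leveraging partial stragglers
within gradient coding,'' 2024, arXiv:2405.19509.

\bibitem{chen}
Z.~Chen and J.~J. Dongarra, ``Condition numbers of Gaussian random
matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~27, no.~3, pp. 603--620,
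2005.

\bibitem{munim}
S.~Munim and A.~Ramamoorthy, ``Communication-efficient approximate gradient
coding,'' 2026, arXiv:2603.22514.

\bibitem{sst}
A.~Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis of the
condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix
Anal. Appl.}, vol.~28, no.~2, pp. 446--476, 2006.

\bibitem{rv}
M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and
invertibility of random matrices,'' \emph{Adv. Math.}, vol.~218, no.~2,
pp. 600--633, 2008.

\bibitem{vershynin}
R.~Vershynin, \emph{Non-Asymptotic Theory of Random Matrices}, course notes,
Lecture 16, 2007.

\bibitem{hat}
D.~C. Hoaglin and R.~E. Welsch, ``The hat matrix in regression and ANOVA,''
\emph{Amer. Statist.}, vol.~32, no.~1, pp. 17--22, 1978.

\bibitem{konig}
D.~K\"onig, ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und
Mengenlehre,'' \emph{Math. Ann.}, vol.~77, pp. 453--465, 1916.

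\bibitem{bondy}
J.~A. Bondy and U.~S.~R. Murty, \emph{Graph Theory with Applications}.
Macmillan, 1976.

\bibitem{waksman}
A.~Waksman, ``A permutation network,'' \emph{J. ACM}, vol.~15, no.~1,
pp. 159--163, 1968.

\end{thebibliography}
\end{document}
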